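\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Worst-Case Spectral Analysis on Out-of-Sample Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $k$ be a kernel on a data set $X$, with $k(x,x)\le 1$ and eigenvalues $\lambda_1,\lambda_2,\dots$, and let the training set consist of $n$ independent samples. The Nystr\"om-type out-of-sample extension is known to be an orthogonal projection, whose exactness and error are governed by a residual kernel $k_0$. This paper determines how large $k_0$ can be, for every spectrum and every $n$, by a comparison with a collector who draws coupon $j$ with probability $\lambda_j$. The dimension of the extended embedding stochastically dominates the number of distinct coupons drawn, and equality is attained. This gives the precise worst-case probability that the extension is exact. The worst-case expected error $\E\Tr(k_0)$ lies between the expected missing mass $\sum_j\lambda_j(1-\lambda_j)^n$ and $13$ times that quantity. The known bounds through the effective dimension can be larger by an unbounded factor. We also give a deviation estimate and the corresponding estimates for eigenvalues and kernel distances.
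\end{abstract}

\section{Introduction}
Kernel methods for dimensionality reduction (DR), such as kernel PCA \cite{SSM} and Diffusion Maps \cite{CL}, represent high-dimensional data by the eigenfunctions of a kernel. On a large data set $X$, these eigenfunctions are usually computed on a training set $\mathbf{X}\subset X$ only. The embedding is then carried to the test set $\mathbf{Z}=X\setminus\mathbf{X}$ by the Nystr\"om formula \cite{Bengio}. One would like to know how much this \emph{out-of-sample extension} loses in comparison with retraining on all of $X$.

Wang \cite{Wang} studied this question in the reproducing kernel Hilbert space (RKHS) of the kernel $k$. His main theorem splits $k$ into the kernel $\hat k$ of the extension and a residual kernel $k_0$, and states that the extension is exact if and only if $k_0=0$. His error estimates are also expressed through $k_0$. They leave open how often $k_0$ vanishes, and how small it is, for a training set of a given size.

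Suppose that $k(x,x)\le1$, that $k$ has the eigenvalues $\lambda_j$ with respect to a probability measure $\mu$, and that $\mathbf{X}$ consists of $n$ independent samples from $\mu$. The best general bounds known to us use the effective dimension. Rudi, Canas and Rosasco \cite[Theorem 3.1]{RCR} proved that, for $n>3$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:RCR}
\Tr(k_0)\le 9\sum_j\frac{t\lambda_j}{t+\lambda_j},\qquad t=\frac9n\log\frac n\delta .
\end{equation}
Hayakawa, Oberhauser and Lyons \cite{HOL} bounded the larger quantity $\int\sqrt{k_0(x,x)}\,d\mu$ by methods of learning theory. In expectation the logarithm in \eqref{eq:RCR} can be removed: a lemma of Mourtada and Rosasco \cite[Lemma 2]{MR}, used with the ridge parameter $1/n$, gives
\begin{equation}\label{eq:MR}
\E\Tr(k_0)\le 2\sum_j\frac{\lambda_j}{1+n\lambda_j}.
\end{equation}
For a kernel of finite rank, the matrix Chernoff method \cite{Tropp} shows that the extension is exact with probability at least $1-\sum_j(1-\lambda_j)^n$. Smaller errors are possible when the training points can be selected adaptively; see \cite{Epperly} and its references. That is a different problem, since here the training set is given before the test data are seen.

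The aim of this paper is to find the worst case over all kernels with a prescribed spectrum. If the rank $m$ is finite, we prove that
\begin{equation}\label{eq:mainA}
\min\ \Prob(\text{the extension is exact})=\sum_{S\subset\{1,\dots,m\}}(-1)^{|S|}\Big(1-\sum_{j\in S}\lambda_j\Big)^n ,
\end{equation}
and we identify the entire worst-case distribution of the rank of $k_0$. For every spectrum, finite or infinite, and every $n$, we prove that
\begin{equation}\label{eq:mainB}
\sum_j\lambda_j(1-\lambda_j)^n\ \le\ \sup\ \E\Tr(k_0)\ \le\ 13\sum_j\lambda_j(1-\lambda_j)^n .
\end{equation}
No assumption is made on eigenvalue gaps, eigenvalue decay, or individual eigenfunctions. By the left inequality, no bound on $\E\Tr(k_0)$ that depends only on $n$ and the spectrum can improve on \eqref{eq:mainB} by more than the factor $13$. In \eqref{eq:MR}, each eigenvalue above $1/n$ contributes about $1/n$, whereas in \eqref{eq:mainB} its contribution decays exponentially in $n\lambda_j$. The two bounds have the same order for polynomially decaying spectra. The gain is a factor $\log n$ for exponentially decaying spectra, and it is exponential in $n$ for finite rank.

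Section 2 describes the model and the extremal kernel. Section 3 treats exactness and proves \eqref{eq:mainA}. Section 4 proves \eqref{eq:mainB} and a deviation bound that sharpens \eqref{eq:RCR}, and applies them to eigenvalues and kernel distances. Section 5 carries the results over to finite data sets and Diffusion Maps.

\section{Preliminary}
Let $\mu$ be a probability measure on $X$. As in \cite{Wang}, a kernel is assumed to be bounded and to have a pointwise spectral decomposition
\[
k(x,y)=\sum_{j=1}^m\phi_j(x)\phi_j(y),\qquad \int_X\phi_i\phi_j\,d\mu=\lambda_j\delta_{i,j},\qquad 1\le m\le\infty,
\]
with measurable $\phi_j$ and $\lambda_1\ge\lambda_2\ge\dots>0$. We scale it so that $k(x,x)\le1$. Then $\sum_j\lambda_j\le1$, and the feature mapping $\Phi(x)=(\phi_j(x))_j$ takes values in the unit ball of $\ell^2_m$. We denote the norm of this space by $|\cdot|$ and its standard basis by $\{e_j\}$. The map $c\mapsto\langle c,\Phi(\cdot)\rangle$ identifies $\ell^2_m$ with the RKHS $H$ of $k$, and it sends $\Phi(x)$ to $k(x,\cdot)$.

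Let $\mathbf{X}=\{\mathbf{x}_1,\dots,\mathbf{x}_n\}$. Let $\sigma_1,\dots,\sigma_d$ be the positive eigenvalues of the matrix $[k(\mathbf{x}_s,\mathbf{x}_t)]$, with orthonormal eigenvectors $\mathbf{v}_1,\dots,\mathbf{v}_d$. The Nystr\"om-type extension $\hat\Psi=[\hat\psi_1,\dots,\hat\psi_d]^T$ and its kernel are
\[
\hat\psi_j(x)=\sigma_j^{-1/2}\sum_{t=1}^n k(x,\mathbf{x}_t)\mathbf{v}_j(t),\qquad
\hat k(x,y)=\sum_{j=1}^d\hat\psi_j(x)\hat\psi_j(y).
\]
The functions $\hat\psi_j$ form an orthonormal basis of $\hat H=\Span\{k(\mathbf{x}_t,\cdot)\}$. Other positive weights on the training points lead to the same $\hat H$ and $\hat k$. The extension is \emph{exact} if $\hat\Psi$ agrees with $\Phi$ up to an orthogonal transform.

\begin{proposition}[{\cite[Theorem 10]{Wang}}]
The function $k_0=k-\hat k$ is the reproducing kernel of $H_0=\{f\in H;\ f|_{\mathbf{X}}=0\}$, and $H$ is the orthogonal sum of $\hat H$ and $H_0$. The extension is exact if and only if $H_0=\{0\}$.
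\end{proposition}

Write $V=\Span\{\Phi(\mathbf{x}_1),\dots,\Phi(\mathbf{x}_n)\}$, and let $P_0$ be the orthogonal projection of $\ell^2_m$ onto $V^\perp$. Then $\dim\hat H=\dim V$, $k_0(x,y)=\langle P_0\Phi(x),P_0\Phi(y)\rangle$, and
\begin{equation}\label{eq:trace}
\Tr(k_0)=\int_X\dist^2(\Phi(x),V)\,d\mu(x)=\sum_j\lambda_j\langle e_j,P_0e_j\rangle .
\end{equation}
Unless stated otherwise, $\mathbf{x}_1,\dots,\mathbf{x}_n$ are independent with law $\mu$, and $n\ge1$.

\begin{definition}
Let $\lambda=(\lambda_j)_{j=1}^m$ be a positive nonincreasing sequence with $\sum_j\lambda_j\le1$. We denote by $\K(\lambda)$ the class of all triples $(X,\mu,k)$ as above with spectrum $\lambda$. The collector associated with $\lambda$ makes $n$ independent draws. Each draw yields coupon $j$ with probability $\lambda_j$, and a blank with probability $1-\sum_j\lambda_j$. We denote by $C_n$ the number of distinct coupons drawn, blanks excluded, and we put
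\[
M_n(\lambda)=\sum_j\lambda_j(1-\lambda_j)^n .
\]
\end{definition}

The total probability of the coupons not drawn is the \emph{missing mass} of Good \cite{Good}, and $M_n(\lambda)$ is its expectation. The collector is realized by a kernel.

\begin{proposition}\label{pro:coupon}
Let $X=\{0\}\cup\{\pm j;\ 1\le j\le m\}\subset\mathbb{Z}$, $\mu(\pm j)=\lambda_j/2$, $\mu(0)=1-\sum_j\lambda_j$, $\Phi(\pm j)=\pm e_j$, and $\Phi(0)=0$. The coupon kernel $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$ belongs to $\K(\lambda)$. For this kernel, $\dim\hat H$ has the law of $C_n$, $\E\Tr(k_0)=M_n(\lambda)$, and $\int_X\Phi\,d\mu=0$.
\end{proposition}
\begin{proof}
The coordinates of $\Phi$ are odd functions with disjoint supports and squared norms $\lambda_j$. Regard the samples $\pm j$ as coupon $j$. Then $V$ is spanned by the $e_j$ whose coupons have been drawn, and \eqref{eq:trace} is the missing mass.
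\end{proof}

We use several standard facts on matrices \cite{Bhatia}. Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of a complex square matrix $A$. The Ky Fan norm $\|A\|_{(r)}=\sum_{i\le r}s_i(A)$ is the maximum of $\sum_{i\le r}|x_i^*Ay_i|$ over all orthonormal systems $\{x_i\}$ and $\{y_i\}$. The trace norm $\|A\|_1$ is the maximum of $|\Tr(WA)|$ over all contractions $W$. Von Neumann's inequality states that $|\Tr(AB)|\le\sum_is_i(A)s_i(B)$. Summation by parts gives
\begin{equation}\label{eq:abel}
c_1\ge\dots\ge c_r\ge0,\quad \sum_{i\le l}f_i\le\sum_{i\le l}g_i\ \ (l\le r)
\quad\Longrightarrow\quad \sum_{i\le r}c_if_i\le\sum_{i\le r}c_ig_i .
\end{equation}
We write $A\preceq B$ if $B-A$ is positive semi-definite.

\section{Exact Out-of-Sample Extension for Kernel PCA}
A draw deletes at most one entry from the list of missing coupons, whereas a training point compresses the second moment matrix of $\Phi$ to a hyperplane. We first compare these two operations. Put
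\[
\Delta_l=\{a\in[0,1]^l;\ a_1+\dots+a_l\le1\},
\]
and let $a^{(j)}\in\Delta_{l-1}$ be obtained from $a\in\Delta_l$ by deleting $a_j$. When $F(b)=\sum_if(b_i)$, the next lemma is the familiar Jensen trace inequality for compressions; see \cite{BL} for inequalities of this kind. We need it for functions that are not sums.

\begin{lemma}\label{lem:comp}
Let $F:\Delta_{l-1}\to\R$ be symmetric, and convex in each variable separately. Let $a\in\Delta_l$, let $u\in\R^l$ be a unit vector, and let $b\in\Delta_{l-1}$ list the eigenvalues of the compression of $\diag(a)$ to $u^\perp$. Then
\[
F(b)\le\sum_{j=1}^lu_j^2F(a^{(j)}).
\]
\end{lemma}
\begin{proof}
For a probability vector $w$, define
\[
p_w(t)=\sum_jw_j\prod_{i\ne j}(t-a_i)=\prod_i(t-a_i)\sum_j\frac{w_j}{t-a_j}.
\]
If $w_j=u_j^2$, Cramer's rule shows that $p_w$ is the characteristic polynomial of the compression. Every $w$ arises in this way, so the roots of $p_w$ always form a point of $\Delta_{l-1}$. Let $f(w)$ be the value of $F$ at that point. We prove $f(w)\le\sum_jw_jF(a^{(j)})$ by induction on the size of the support $S$ of $w$.

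If all $a_j$ with $j\in S$ are equal, the roots of $p_w$ are the entries of $a^{(j)}$ for each $j\in S$, and equality holds. Otherwise, let $a'<a''$ be two consecutive values among them. The function $\sum_{j\in S}w_j/(t-a_j)$ has a zero $\beta\in(a',a'')$. For $y\in[a',a'']$, put
\[
w_j(y)=w_j\frac{a_j-y}{a_j-\beta}\quad(j\in S),\qquad w_j(y)=0\quad(j\notin S).
\]
These numbers are nonnegative. Their sum is $1$ because $\sum_{j\in S}w_j/(a_j-\beta)=0$. The same relation and the identity
\[
\frac{a_j-y}{(a_j-\beta)(t-a_j)}=\frac{t-y}{(t-\beta)(t-a_j)}+\frac{\beta-y}{(t-\beta)(a_j-\beta)}
\]
give $p_{w(y)}(t)=p_w(t)(t-y)/(t-\beta)$. Thus one root has moved from $\beta$ to $y$ and the others are unchanged, so $y\mapsto f(w(y))$ is convex.

Write $\beta=\theta a'+(1-\theta)a''$. Since $w(y)$ is affine in $y$ and $w(\beta)=w$, we have
\[
w=\theta w(a')+(1-\theta)w(a''),\qquad f(w)\le\theta f(w(a'))+(1-\theta)f(w(a'')).
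\]
Both $w(a')$ and $w(a'')$ have smaller support than $w$, and the induction hypothesis finishes the proof.
\end{proof}

Fix an integer $r$. For $a\in\Delta_l$ and $n\ge0$, let $G_n(a)$ be the probability that at least $r$ of the $l$ coupons are missing after $n$ draws with coupon probabilities $a$.

\begin{lemma}\label{lem:G}
The function $G_n$ is symmetric and separately convex on each $\Delta_l$. The differences $g_j=G_n(a)-G_n(a^{(j)})$ are nonnegative, and
\begin{equation}\label{eq:rec}
G_{n+1}(a)=G_n(a)-\sum_ja_jg_j .
\end{equation}
\end{lemma}
\begin{proof}
Symmetry is clear. Treating coupon $j$ as a blank cannot increase the number of missing coupons, so $g_j\ge0$. Conditioning on the first draw gives \eqref{eq:rec}.

For convexity, fix $a_2,\dots,a_l$, and assume that $c=1-a_2-\dots-a_l$ is positive, since otherwise $a_1$ cannot vary. Condition on the times and the values of the draws that yield one of the coupons $2,\dots,l$. The law of these data does not depend on $a_1$. They determine the number $N$ of other draws and the number $L$ of missing coupons among $2,\dots,l$. The conditional probability that at least $r$ coupons are missing is
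\[
\mathbf{1}_{\{L\ge r\}}+\mathbf{1}_{\{L=r-1\}}(1-a_1/c)^N,
\]
which is convex in $a_1\in[0,c]$.
\end{proof}

\begin{theorem}\label{th:exact}
For every kernel in $\K(\lambda)$, every $n$, and every integer $q$,
\[
\Prob(\dim\hat H\ge q)\ge\Prob(C_n\ge q).
\]
The coupon kernel gives equality for all $n$ and $q$ simultaneously.
\end{theorem}
\begin{proof}
We prove the following claim by induction on $n\ge0$, for all $l\ge0$ at once. Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi$ in an $l$-dimensional Euclidean space, where $|\xi|\le1$ and $\E\xi\xi^T$ has the eigenvalues $a\in\Delta_l$. Then their span has codimension at least $r$ with probability at most $G_n(a)$.

For $n=0$, both sides equal $\mathbf{1}_{\{l\ge r\}}$. Now consider $n+1$ vectors, choose coordinates in which $\E\xi\xi^T=\diag(a)$, and condition on $\xi_1$. Suppose that $\xi_1\neq0$, and put $u=\xi_1/|\xi_1|$. The codimension in question equals the codimension, in $u^\perp$, of the span of the projections of $\xi_2,\dots,\xi_{n+1}$ onto $u^\perp$. These projections are independent, identically distributed, and of norm at most $1$. Their second moment matrix is the compression of $\diag(a)$ to $u^\perp$; let $b$ list its eigenvalues. By the induction hypothesis and Lemmas \ref{lem:comp} and \ref{lem:G}, the conditional probability is at most
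\[
G_n(b)\le G_n(a)-\sum_ju_j^2g_j\le G_n(a)-\sum_j\langle\xi_1,e_j\rangle^2g_j .
\]
If $\xi_1=0$, the last expression equals $G_n(a)$, which again bounds the conditional probability. By \eqref{eq:rec}, its expectation is $G_{n+1}(a)$. This proves the claim.

If $m<\infty$, take $\xi_t=\Phi(\mathbf{x}_t)$ and $r=m-q+1$. If $m=\infty$, apply the claim to the first $l$ coordinates of $\Phi$. Discarding coordinates cannot increase the dimension of the span. Hence $\Prob(\dim\hat H\ge q)$ is at least the probability of drawing $q$ or more distinct coupons among the first $l$. Letting $l\to\infty$ gives the inequality. The equality case is Proposition \ref{pro:coupon}.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $m<\infty$. For every kernel in $\K(\lambda)$, $\dim H_0$ is stochastically dominated by $m-C_n$. The least probability of an exact extension over $\K(\lambda)$ is given by \eqref{eq:mainA}.
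\end{corollary}
\begin{proof}
We have $\dim H_0=m-\dim\hat H$. By inclusion--exclusion, the right side of \eqref{eq:mainA} is $\Prob(C_n=m)$.
\end{proof}

The matrix Chernoff bound quoted in the Introduction consists of the terms of \eqref{eq:mainA} with $|S|\le1$.

\section{Estimates of the errors of the Nystr\"om-type extension}
The error $\Tr(k_0)$ needs a different argument. The function $M_n$ is not separately convex, and the coupon kernel turns out to be extremal only up to a constant.

We separate the large eigenvalues from the small ones. Let $J$ be a finite set of indices, $h=|J|$, and $\tau=\sum_{j\notin J}\lambda_j$. We identify $\Span\{e_j;\ j\in J\}$ with $\R^h$. For a test point $x\sim\mu$ independent of the training points, write
\[
\Phi(x)=U+Y,\qquad \Phi(\mathbf{x}_t)=U_t+Y_t,\qquad U,U_t\in\R^h,\quad Y,Y_t\perp\R^h .
\]
Then
\[
|U|^2+|Y|^2\le1,\qquad \E|Y|^2=\tau,\qquad \E YU^T=0,\qquad \Sigma:=\E UU^T=\diag(\lambda_j)_{j\in J}.
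\]
If $J$ is empty, traces and sums over $J$ are zero.

\subsection{Trace estimates}
Given $U$, let $\Pi=UU^T/|U|^2$ with probability $|U|^2$, and let $\Pi=0$ otherwise. Then $\Pi$ and $Q=I-\Pi$ are random orthogonal projections, with $\E(\Pi\mid U)=UU^T$ and $\E\Pi=\Sigma$. On complex $h\times h$ matrices, define
\[
\T A=\E(QAQ).
\]
The map $\T$ preserves the order $\preceq$ and satisfies
\begin{equation}\label{eq:T}
\Tr(A\,\T B)=\Tr(B\,\T A),\qquad \T I=I-\Sigma .
\end{equation}
It describes the second moments of the randomized Kaczmarz method \cite{SV}. The first lemma compares the Nystr\"om projection with one pass of such an iteration. Its proof uses the usual separation of bias and variance for stochastic least squares, as in \cite{BM}.

\begin{lemma}\label{lem:split}
We have $\E\Tr(k_0)\le\Tr(\T^n\Sigma)+2\tau$.
\end{lemma}
\begin{proof}
Put $R_t=I-U_tU_t^T$, and define $W_t:\R^h\to\ell^2_m$ by
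\[
W_0=0,\qquad W_t=W_{t-1}R_t+\Phi(\mathbf{x}_t)U_t^T .
\]
The range of $W_n$ lies in $V$, so \eqref{eq:trace} gives $\E\Tr(k_0)\le\E|\Phi(x)-W_nU|^2$. Write $W_t=(I-B_t)+F_t$, where $B_t$ maps into $\R^h$ and $F_t$ maps into its orthogonal complement. Then
\[
B_0=I,\quad B_t=B_{t-1}R_t,\qquad F_0=0,\quad F_t=F_{t-1}R_t+Y_tU_t^T .
\]
Independence and $\E YU^T=0$ imply $\E F_t=0$ for all $t$. Since $\Phi(x)-W_nU$ is the orthogonal sum of $B_nU$ and $Y-F_nU$, we obtain
\begin{equation}\label{eq:bv}
\E|\Phi(x)-W_nU|^2=\Tr(\Sigma\,\E B_n^TB_n)+\tau+\Tr(\Sigma\,\E F_n^TF_n).
\end{equation}

Let $R=I-UU^T=\E(Q\mid U)$. For $A\succeq0$, we have $\T A-\E(RAR)=\E[(Q-R)A(Q-R)]\succeq0$. Hence $\E B_n^TB_n\preceq\T^nI$, and by \eqref{eq:T} the first term in \eqref{eq:bv} is at most $\Tr(\T^n\Sigma)$.

Put $\Gamma=\E(|Y|^2UU^T)$. In $\E F_t^TF_t$ the terms linear in $F_{t-1}$ vanish, because $F_{t-1}$ is centered and independent of $\mathbf{x}_t$. Therefore $\E F_t^TF_t\preceq\T(\E F_{t-1}^TF_{t-1})+\Gamma$. By \eqref{eq:T}, $\sum_{t=0}^{n-1}\T^t\Sigma=I-\T^nI\preceq I$, and so
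\[
\Tr(\Sigma\,\E F_n^TF_n)\le\sum_{t=0}^{n-1}\Tr(\Sigma\,\T^t\Gamma)=\Tr\big(\Gamma(I-\T^nI)\big)\le\Tr\Gamma\le\tau .\qedhere
\]
\end{proof}

It remains to estimate $\Tr(\T^n\Sigma)$. Derezi\'nski and Dong \cite{DD} studied the same map and established an $O(1/n)$ rate for the last Kaczmarz iterate, independently of the spectrum. The case $r=1$, $\rho=1/2$ of \eqref{eq:kf2} below is a bound of their type and is not claimed as new. Obtaining such decay from analyticity is also classical in the theory of power-bounded operators \cite{Nevanlinna}. What we need in addition is to keep track of every eigenvalue.

Let $a_1\le\dots\le a_h$ be the eigenvalues of $\Sigma$ in \emph{increasing} order, and put $b_i=1-a_i$.

\begin{lemma}\label{lem:kf}
For integers $q\ge1$ and $1\le r\le h$, and for $0<\rho\le1/2$,
\begin{align}
\|\T^qI\|_{(r)}&\le\sum_{i\le r}b_i^q,\label{eq:kf1}\\
\|\T^{q-1}\Sigma\|_{(r)}&\le\frac1{q\rho}\sum_{i\le r}\big(b_i+(\rho+2\rho^2)a_i\big)^q.\label{eq:kf2}
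\end{align}
\end{lemma}
\begin{proof}
For complex $z$ with $|z|\le1/2$, define
\[
\T_zA=(1-z)\T A+zA=\E\big[(Q+z\Pi)A(Q+z\Pi)+(z-z^2)\Pi A\Pi\big].
\]
The second expression follows from $Q+\Pi=I$. Put $\eta=|z|+2|z|^2\le1$ and $B=I-(1-\eta)\Sigma$. The eigenvalues $\beta_i=b_i+\eta a_i$ of $B$ are nonnegative and nonincreasing. Note that $|z|^2+|z-z^2|\le\eta$. For a contraction $W$ and $x,y\in\mathbb{C}^h$, we therefore have
\begin{align}
|x^*(\T_zW)y|&\le\E\big[\,|(Q+\bar z\Pi)x|\,|(Q+z\Pi)y|+|z-z^2|\,|\Pi x|\,|\Pi y|\,\big]\notag\\
&\le\tfrac12\E\big[\,|Qx|^2+\eta|\Pi x|^2+|Qy|^2+\eta|\Pi y|^2\big]
=\tfrac12(x^*Bx+y^*By).\label{eq:xy}
\end{align}
Summing over orthonormal systems gives $\|\T_zW\|_{(r)}\le\sum_{i\le r}\beta_i$.

By \eqref{eq:T}, $\Tr(W\,\T_z(yx^*))=x^*(\T_zW)y$. Thus \eqref{eq:xy} also gives $\|\T_z(yx^*)\|_1\le\frac12(x^*Bx+y^*By)$. If $W_l=\sum_{i\le l}y_ix_i^*$ with orthonormal systems $\{x_i\}$ and $\{y_i\}$, it follows that $\|\T_zW_l\|_1\le\sum_{i\le l}\beta_i$. Since $W_l$ is a contraction, the two estimates together yield
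\[
\|\T_zW_l\|_{(r)}\le\sum_{i\le\min(r,l)}\beta_i .
\]
The singular value decomposition writes any matrix as $A=\sum_l(s_l(A)-s_{l+1}(A))W_l$, with $W_l$ of this form and $s_{h+1}(A)=0$. Hence
\[
\|\T_zA\|_{(r)}\le\sum_{i\le r}\beta_is_i(A),\qquad 1\le r\le h.
\]
By induction on $q$ and \eqref{eq:abel},
\begin{equation}\label{eq:kfz}
\|\T_z^qI\|_{(r)}\le\sum_{i\le r}\beta_i^q .
\end{equation}
The case $z=0$ is \eqref{eq:kf1}. The matrix polynomial $z\mapsto\T_z^qI$ has the derivative $q\T^{q-1}(I-\T I)=q\T^{q-1}\Sigma$ at $z=0$. Cauchy's integral formula on the circle $|z|=\rho$, together with \eqref{eq:kfz}, now gives \eqref{eq:kf2}.
\end{proof}

Eigenvalues of different sizes call for different radii $\rho$. Splitting $\T^n$ into two factors allows us to choose a separate radius for each Ky Fan norm.

\begin{lemma}\label{lem:head}
For $n\ge1$, we have $\Tr(\T^n\Sigma)\le\sum_ib_i^n$. For $n\ge2$, we also have
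\[
\Tr(\T^n\Sigma)\le e\sum_{i=1}^h\Big(a_i+\frac6n\Big)b_i^n .
\]
\end{lemma}
\begin{proof}
The first bound follows from $\Tr(\T^n\Sigma)=\Tr(\Sigma\,\T^nI)\le\Tr(\T^nI)$ and \eqref{eq:kf1}.

For the second, put $p=\lfloor n/2\rfloor\ge1$, $q=n-p$, and $c_i=s_i(\T^{q-1}\Sigma)$. By \eqref{eq:T}, von Neumann's inequality, \eqref{eq:kf1}, and \eqref{eq:abel},
\begin{equation}\label{eq:layer}
\Tr(\T^n\Sigma)=\Tr\big((\T^{p+1}I)(\T^{q-1}\Sigma)\big)\le\sum_ib_i^{p+1}c_i
=\int_0^1(p+1)u^p\sum_{i:\,b_i>u}c_i\,du .
\end{equation}
Fix $u\in(0,1)$, and define $\rho\in(0,1/2)$ by $1/\rho=2+q(1-u)/u$. Then
\[
\rho+2\rho^2\le\frac{\rho}{1-2\rho}=\frac{u}{q(1-u)}.
\]
If $b_i>u$, then $a_i<1-u$, so $(\rho+2\rho^2)a_i\le u/q\le b_i/q$. The indices with $b_i>u$ form an initial segment. Thus \eqref{eq:kf2} and $(1+1/q)^q\le e$ give
\[
\sum_{i:\,b_i>u}c_i\le e\Big(\frac2q+\frac1u-1\Big)\sum_{i:\,b_i>u}b_i^q .
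\]
We insert this in \eqref{eq:layer} and use
\[
\int_0^{b_i}(p+1)u^p\Big(\frac2q+\frac1u-1\Big)du=b_i^p\Big(a_i+\frac{2b_i}q+\frac1p\Big).
\]
The result is $\Tr(\T^n\Sigma)\le e\sum_i(a_i+2/q+1/p)b_i^n$. Finally, $2/q+1/p$ equals $6/n$ for even $n$, and it equals $(6n-2)/(n^2-1)\le6/n$ for odd $n\ge3$.
\end{proof}

\begin{theorem}\label{th:error}
For every kernel in $\K(\lambda)$ and every $n\ge2$,
\begin{equation}\label{eq:min}
\E\Tr(k_0)\le\sum_j\min\Big\{2\lambda_j,\ e\Big(\lambda_j+\frac6n\Big)(1-\lambda_j)^n\Big\}.
\end{equation}
Moreover, for every spectrum $\lambda$ and every $n\ge1$,
\begin{equation}\label{eq:13}
M_n(\lambda)\le\sup_{\K(\lambda)}\E\Tr(k_0)\le13\,M_n(\lambda).
\end{equation}
\end{theorem}
\begin{proof}
Let $J$ consist of the indices for which the second entry of the minimum is the smaller one. This set is finite, since $\lambda_j\to0$ when $m=\infty$. Lemmas \ref{lem:split} and \ref{lem:head} then give \eqref{eq:min}. The lower bound in \eqref{eq:13} is Proposition \ref{pro:coupon}.

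For the upper bound, first let $n\ge13$. If $n\lambda_j>5/3$, then $e(\lambda_j+6/n)\le\frac{23}5e\lambda_j<13\lambda_j$. If $n\lambda_j\le5/3$, then
\[
(1-\lambda_j)^n\ge\Big(1-\frac5{3n}\Big)^n\ge\Big(\frac{34}{39}\Big)^{13}>\frac16,
\]
so $2\lambda_j\le12\lambda_j(1-\lambda_j)^n$. Hence \eqref{eq:min} implies the bound.

If $n\le12$, take instead $J=\{j;\ \lambda_j>1/(n+1)\}$. For $j\notin J$, we have $(1-\lambda_j)^n\ge1/e$. Lemma \ref{lem:split} and the first part of Lemma \ref{lem:head} give
\[
\E\Tr(k_0)\le\sum_{j\in J}(1-\lambda_j)^n+2\tau\le\max\{n+1,2e\}M_n(\lambda)\le13M_n(\lambda).\qedhere
\]
\end{proof}

We have not determined the best constant in \eqref{eq:13}, but it is at least $3/2$. To see this, take $n=2$ and $k(x,y)=1-\varepsilon+\varepsilon\delta_{x,y}$ on $N$ equally likely points. The eigenvalues are $1-\varepsilon+\varepsilon/N$ and, $N-1$ times, $\varepsilon/N$. If the two training points are distinct, then at every test point
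\[
k_0(x,x)=1-\frac{2(1-\varepsilon)^2}{2-\varepsilon}=\frac{\varepsilon(3-2\varepsilon)}{2-\varepsilon}.
\]
As $N\to\infty$, $\E\Tr(k_0)$ tends to this value, while $M_2(\lambda)\to\varepsilon+(1-\varepsilon)\varepsilon^2$. The ratio of the two limits tends to $3/2$ as $\varepsilon\to0$.

Since $(1-\lambda_j)^n\le1/(1+n\lambda_j)$, the order of \eqref{eq:13} is never worse than that of \eqref{eq:MR}. Grouping the eigenvalues by the integer part of $\log(n\lambda_j)$ gives the following orders as $n\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
spectrum & bound \eqref{eq:MR} & worst case, by \eqref{eq:13}\\
\hline
$\lambda_j\asymp j^{-s}$, $s>1$ & $n^{-1+1/s}$ & $n^{-1+1/s}$\\
$\lambda_j\asymp\exp(-cj^{1/s})$, $s\ge1$ & $(\log n)^s/n$ & $(\log n)^{s-1}/n$\\
finite rank $m$ & $1/n$ & $(1-\lambda_m)^n$\\
\hline
\end{tabular}
\end{center}
The last column is the worst case over $\K(\lambda)$. A particular kernel may have a smaller error.

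\subsection{Deviation estimates}
After a small sacrifice in the exponent, a bound of the same form holds with high probability. We use the following consequence of Lieb's concavity theorem.

\begin{proposition}[{\cite[Lemma 3.4]{Tropp}}]\label{pro:lieb}
If $L_0,\dots,L_n$ are independent, bounded, random symmetric matrices of the same size, then $\E\Tr\exp(\sum_tL_t)\le\Tr\exp(\sum_t\log\E e^{L_t})$.
\end{proposition}

We apply it on the exterior algebra of $\R^h$. A related use of Lieb's theorem for sums of eigenvalues is due to Huang \cite{Huang}. For a symmetric $h\times h$ matrix $A$, let
\[
A^\wedge(v_1\wedge\dots\wedge v_l)=\sum_{i=1}^lv_1\wedge\dots\wedge Av_i\wedge\dots\wedge v_l,\qquad 0\le l\le h .
\]
The operator $A^\wedge$ is symmetric and depends linearly on $A$. Its eigenvalues are the $2^h$ subset sums of the eigenvalues of $A$. Writing $A_+$ for the positive part of $A$, we thus have
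\begin{equation}\label{eq:wedge}
\Tr\exp(A^\wedge)=\det(I+e^A)\ge\exp(\Tr A_+),\qquad 0\preceq(UU^T)^\wedge\preceq|U|^2I .
\end{equation}

\begin{theorem}\label{th:dev}
Let $0<\alpha<1/2$ and $0<\delta<1$. For every kernel in $\K(\lambda)$, with probability at least $1-\delta$,
\[
\Tr(k_0)\le\frac1{\alpha^2}\sum_j\lambda_je^{-(1-2\alpha)n\lambda_j}+\frac{\log(1/\delta)}{\alpha n}.
\]
\end{theorem}
\begin{proof}
Take $J=\{j;\ n\lambda_j>\alpha\}$ and $\theta=\log(1/\alpha)$. Let $B$ be the compression of $P_0$ to $\R^h$, so that $0\preceq B\preceq I$. By \eqref{eq:trace}, $\Tr(k_0)\le\tau+\Tr(B\Sigma)$. Since $P_0(U_t+Y_t)=0$, we also have $\Tr(BU_tU_t^T)=|P_0Y_t|^2\le|Y_t|^2$. With $A=\alpha n\Sigma-\theta\sum_tU_tU_t^T$, it follows that
\[
\alpha n(\Tr(k_0)-\tau)\le\Tr(BA)+\theta\sum_t|Y_t|^2\le\Tr A_++\theta\sum_t|Y_t|^2 .
\]
Put $L_0=\alpha n\Sigma^\wedge$ and $L_t=\theta\big(|Y_t|^2I-(U_tU_t^T)^\wedge\big)$ for $t\ge1$. By \eqref{eq:wedge},
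\[
\exp\big(\alpha n(\Tr(k_0)-\tau)\big)\le\Tr\exp\Big(\sum_{t=0}^nL_t\Big).
\]

If $y,w\ge0$ and $y+w\le1$, convexity gives $e^{\theta(y-w)}\le1+(\alpha^{-1}-1)y-(1-\alpha)w$. We apply this with $y=|Y_t|^2$ and with $w$ an eigenvalue of $(U_tU_t^T)^\wedge$. For $t\ge1$, it yields
\[
\log\E e^{L_t}\preceq\E e^{L_t}-I\preceq(\alpha^{-1}-1)\tau I-(1-\alpha)\Sigma^\wedge .
\]
Proposition \ref{pro:lieb}, the monotonicity of $\Tr\exp$, and \eqref{eq:wedge} now give
\[
\log\E e^{\alpha n\Tr(k_0)}\le\frac n\alpha(1-\alpha+\alpha^2)\tau+\sum_{j\in J}e^{-(1-2\alpha)n\lambda_j}
\le\frac n\alpha\sum_j\lambda_je^{-(1-2\alpha)n\lambda_j}.
\]
In the last step we used $1<n\lambda_j/\alpha$ for $j\in J$, and $e^{-(1-2\alpha)n\lambda_j}\ge1-\alpha+2\alpha^2$ for $j\notin J$. Markov's inequality completes the proof.
\end{proof}

For $\alpha=1/4$, the bound is $16\sum_j\lambda_je^{-n\lambda_j/2}+4\log(1/\delta)/n$. At a fixed confidence level, it improves \eqref{eq:RCR} from $(\log n/n)^{1-1/s}$ to $n^{-1+1/s}$ when $\lambda_j\asymp j^{-s}$, and from $(\log n)^{s+1}/n$ to $(\log n)^{s-1}/n$ when $\lambda_j\asymp\exp(-cj^{1/s})$. The term $\log(1/\delta)/n$ is needed in general: for the coupon kernel with $m=1$, we have $\Tr(k_0)=\lambda_1$ with probability $(1-\lambda_1)^n$.

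\subsection{Eigenvalues and kernel distances}
We now turn to the two measures of error used in \cite{Wang}. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\hat k$ on $L^2(X,\mu)$, padded with zeros. With the kernel distance $d_k^2(x,y)=k(x,x)+k(y,y)-2k(x,y)$, put
\[
d^2(\Phi,\hat\Psi)=\iint_{X^2}\big|d_k^2(x,y)-d_{\hat k}^2(x,y)\big|\,d\mu(x)d\mu(y).
\]

\begin{corollary}\label{cor:dist}
For every spectrum $\lambda$ and every $n\ge1$, both
\[
\sup_{\K(\lambda)}\E\sum_j|\lambda_j-\gamma_j|\qquad\text{and}\qquad
\frac12\sup_{\K(\lambda)}\E\,d^2(\Phi,\hat\Psi)
\]
lie between $M_n(\lambda)$ and $13M_n(\lambda)$. The bound of Theorem \ref{th:dev} also holds for $\sum_j|\lambda_j-\gamma_j|$ and for $\frac12d^2(\Phi,\hat\Psi)$.
\end{corollary}
\begin{proof}
Since $k_0$ is positive semi-definite, $\gamma_j\le\lambda_j$. Hence $\sum_j|\lambda_j-\gamma_j|=\Tr(k_0)$. Next, $d_k^2(x,y)-d_{\hat k}^2(x,y)=|P_0\Phi(x)-P_0\Phi(y)|^2$, so that
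\begin{equation}\label{eq:dist}
d^2(\Phi,\hat\Psi)=2\Tr(k_0)-2\Big|P_0\int_X\Phi\,d\mu\Big|^2 .
\end{equation}
The last term vanishes for the coupon kernel. Apply Proposition \ref{pro:coupon} and Theorems \ref{th:error} and \ref{th:dev}.
\end{proof}

Identity \eqref{eq:dist} also corrects \cite[Theorem 18]{Wang}, which in our normalization asserts $d^2(\Phi,\hat\Psi)\le2\mu(\mathbf{Z})\Tr(k_0)$. The derivation there omits the pairs in $\mathbf{X}\times\mathbf{Z}$, and the factor $\mu(\mathbf{Z})$ cannot be kept. For the coupon kernel with $\lambda=(\frac12,\frac12)$ and $\mathbf{X}=\{1\}$, the left side is $1$ and the right side is $3/4$.

\section{Out-of-Sample Extension for Finite Data Sets and Diffusion Maps}
In practice, the training set is often a random subset of a finite data set.

\begin{corollary}
Let $X$ have $N$ points, let $\mu$ be uniform, and let $\lambda$ list the positive eigenvalues of the matrix $[k(x,y)/N]$. If $\mathbf{X}$ is a uniformly random subset of size $n\le N$, then the inequality of Theorem \ref{th:exact} and the upper bounds in Theorems \ref{th:error} and \ref{th:dev} remain valid.
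\end{corollary}
\begin{proof}
Draw $n$ independent points, and complete the set obtained to size $n$ uniformly at random. By symmetry, the result is a uniformly random subset of size $n$. Enlarging the training set enlarges $V$, so it cannot decrease $\dim\hat H$ or increase $\Tr(k_0)$.
\end{proof}

For Diffusion Maps, let $X\subset\R^D$ be the compact support of $\mu$, and put
\[
w(x,y)=e^{-|x-y|^2/\epsilon},\qquad S(x)=\int_Xw(x,y)\,d\mu(y),\qquad \tilde k(x,y)=\frac{w(x,y)}{\sqrt{S(x)S(y)}}.
\]
The procedure of \cite[Section 5]{Wang} forms the Nystr\"om-type extension $\hat w$ of $w$ and normalizes afterwards. We consider the normalization by the density $S$ of the whole data set. Any error made in estimating $S$ is not included below.

\begin{corollary}
Let $\nu_j$ be the positive eigenvalues of $\tilde k$, and let $S_*=\min_XS$. Then
\[
\E\int_X\frac{w(x,x)-\hat w(x,x)}{S(x)}\,d\mu(x)\le13\sum_j\nu_j(1-S_*\nu_j)^n .
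\]
\end{corollary}
\begin{proof}
Dividing each feature vector of $w$ by $\sqrt{S(x)}$ gives feature vectors of $\tilde k$ and leaves all spans unchanged. Hence the residual kernel of $\tilde k$ is $(w-\hat w)(x,y)/\sqrt{S(x)S(y)}$. The continuous kernel $S_*\tilde k$ has diagonal at most $1$ and spectrum $(S_*\nu_j)$, and Mercer's theorem provides its pointwise decomposition. Apply Theorem \ref{th:error} to this kernel and divide by $S_*$.
\end{proof}

\end{document}
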